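# Monotonic Determinacy Is Undecidable for Frontier-Guarded Datalog Queries and Conjunctive Views

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that it is undecidable whether a frontier-guarded Datalog query is monotonically determined by a set of conjunctive views, answering a question open since 2020. No background rules are needed, the queries use only linear recursion, and the views are a fixed set of path queries of lengths one and three. The same holds for monadic Datalog with one constant. We also show that the result lies close to the border of decidability. For constant-free frontier-guarded queries, without background rules, the problem is decidable for path views of length at most two, for path views of a single length, and for conjunctive views in which no attribute is both exported and projected away. The decision procedure does not require view images of bounded treewidth.

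## 1 Introduction

Users of a data source often see it only through a collection of views $\mathbf V$: they receive the view image $\mathbf V(I)$ in place of the instance $I$. A Boolean query $Q$ is *monotonically determined* over $\mathbf V$ if, whenever $Q$ holds in $I$ and $\mathbf V(I)\subseteq\mathbf V(I')$, it also holds in $I'$. When the views are conjunctive queries (CQs) and $Q$ is in Datalog, this is equivalent to $Q$ having a Datalog rewriting over the views (Duschka, Genesereth, and Levy 2000). We ask when the property can be tested.

It can be tested for CQ queries and views (Levy et al. 1995; Nash, Segoufin, and Vianu 2010), and for regular path queries and views (Calvanese et al. 2002). Benedikt et al. (2020) studied monadic Datalog (MDL), frontier-guarded Datalog (FGDL) and full Datalog, and found the following.

- The problem is decidable for FGDL queries and FGDL views.
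- It is decidable for constant-free MDL queries and CQ views.
- It is undecidable for MDL queries and views that are unions of CQs, and for Datalog queries and CQ views.

They left open the case of **FGDL queries and CQ views**. Benedikt et al. (2024) later proved undecidability for CQ views in the presence of simple existential rules. In their summary of decidability without rules (their Figure 1), this case is the only open entry.

The following example shows where the difficulty lies.

**Example 1.** Consider a *fan*: a path $s_0,\dots,s_n$ and a hub $h$, with facts $X(s_i,h)$ and $Y(h,s_i)$. Take views that return the path edges, together with $V(x,y):=\exists z\,X(x,z)\wedge Y(z,y)$. The most general instance that accounts for the view image has a separate witness $z$ for each pair $(s_i,s_j)$, so it is a grid.

An FGDL query can ask for a fan, so methods that bound the treewidth of view images do not apply. It is tempting to add a second disjunct that checks a computation on the grid, and to add views that determine this disjunct. But a determined disjunct has the same value on the grid as on the fan, so it gains nothing from the grid. Benedikt et al. (2024, Theorem 16) obtain undecidability for CQ queries by letting background rules do the checking. Without rules, the checking must be done by the very query whose determinacy is in question.

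**Contributions.** Our main result settles the open case. A *path view of length $\ell$* returns the endpoints of all directed walks with a given sequence of $\ell$ edge labels. There are no background rules anywhere in this paper.

**Theorem 1.** *There is a fixed finite set $\mathbf V_0$ of path views, each of length one or three, over which monotonic determinacy is $\Pi^0_1$-complete for*

1. *constant-free linear FGDL queries, and*
2. *linear MDL queries with one constant.*

*In the first case, $\mathbf V_0$ can be replaced by a single fixed acyclic CQ view.*

It follows that Datalog rewritability over these views is undecidable, and that the decidability theorem for MDL cannot be extended to programs with constants. The reduction uses a query that reproduces itself: each passage through the views forces it to check one more computation.

Our second result gives decidable cases. Call a position of a base relation *exported* if some view has a free variable in it, and *projected* if some view has a quantified variable in it.

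**Theorem 2.** *Given a constant-free FGDL query and a finite set of constant-free CQ views, monotonic determinacy is decidable under each of the following conditions.*

- *(a) No position is both exported and projected.*
- *(b) The views are path views, all of the same length.*
- *(c) Every atom in the views is unary or binary, and every binary atom contains a free variable.*

Condition (a) covers any single view without self-joins. Condition (c) covers all path views of length at most two, so the length three in Theorem 1(1) is optimal. By (b), two different lengths are needed as well.

Theorem 2 depends on the same query occurring on both sides of the definition of determinacy. With two different queries, the problem is undecidable even for fixed views satisfying (a) and (c) (Proposition 3). We therefore apply determinacy several times in succession and combine the resulting witnesses.

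We use several existing ideas. Coding a grid as a view-generated product of two axes comes from Benedikt et al. (2020; 2024). So does the use, in this setting, of the forward-backward method of Grädel, Hirsch, and Otto (2002). The argument for (c) adapts the closure of 2-SAT solutions under majority (Schaefer 1978).

**Organization.** Section 2 fixes notation. Section 3 develops a sufficient condition for decidability, and Section 4 derives Theorem 2 from it. Section 5 proves Theorem 1 and depends only on Section 2. Section 6 summarizes the results.

## 2 Preliminaries

**Instances and queries.** Schemas are finite, and base relations have positive arity. An *instance* is a set of facts, and its elements are the values occurring in them. We write $I\to I'$ if there is a homomorphism from $I$ to $I'$.

Datalog queries are Boolean, with a nullary goal predicate, and are constant-free unless stated otherwise. They are preserved by homomorphisms, which must fix any constants. A Datalog query that holds in an instance holds in a finite subinstance. A program is:

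- *frontier-guarded* if the head variables of each rule, if there are any, occur together in an extensional body atom;
- *monadic* if its intensional predicates have arity at most one;
- *linear* if each rule body has at most one intensional atom.

**Views.** A CQ view has the form $V(\bar x):=\exists\bar z\,\varphi(\bar x,\bar z)$, where $\varphi$ is a conjunction of constant-free relational atoms containing all the variables. A *match* of $V$ in $I$ is a homomorphism from $\varphi$ to $I$. For a word $w=R_1\cdots R_\ell$ of binary relations, put
$$w(x,y):=\exists z_1\dots z_{\ell-1}\;R_1(x,z_1)\wedge\dots\wedge R_\ell(z_{\ell-1},y).$$
Views of this form are the path views.

**The round trip.** Fix CQ views $\mathbf V$. The instance $F(I)$ is obtained by applying the views to $I$ and then inverting them. For each view $V$ and each match $\mu$ of $V$ in $I$, it contains a copy of the body of $V$. In this copy, each free variable $x$ becomes $\mu(x)$, and each quantified variable $z$ becomes a fresh element $(V,\mu,z)$.

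We call $(V,\mu,z)$ a *null over* $\mu(z)$. The other elements of $F(I)$ are *old*. The following properties are immediate.

- **(F1)** The *projection* $\pi$, which fixes old elements and sends each null over $a$ to $a$, is a homomorphism $F(I)\to I$.
- **(F2)** A homomorphism $g:I\to I'$ induces $F(g):F(I)\to F(I')$. It agrees with $g$ on old elements and sends $(V,\mu,z)$ to $(V,g\circ\mu,z)$.
- **(F3)** $\mathbf V(I)\subseteq\mathbf V(F(I))$. If $\mathbf V(I)\subseteq\mathbf V(I')$, then $F(I)\to I'$ by a homomorphism that fixes old elements.

They give the standard test for monotonic determinacy (compare Benedikt et al. 2024, Proposition 1).

**Proposition 1.** *A Datalog query $Q$, possibly with constants, is monotonically determined over CQ views $\mathbf V$ if and only if $F(I)\models Q$ for every finite $I\models Q$. The same test characterizes monotonic determinacy over finite instances.*

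*Proof.* Necessity is the first part of (F3). Conversely, let $I\models Q$ and $\mathbf V(I)\subseteq\mathbf V(I')$. Choose a finite $I_0\subseteq I$ satisfying $Q$. Then $F(I_0)\models Q$, and $F(I_0)\to I'$ by (F3). ∎

In particular, monotonic determinacy over CQ views is in $\Pi^0_1$.

**Counter machines.** A *machine* $M$ has finitely many states, an initial state $q_0$, and transitions $(q,\alpha,\beta,q')$. The operations $\alpha,\beta\in\{\mathsf{keep},\mathsf{inc},\mathsf{dec},\mathsf{zero}\}$ act on the first and second counter respectively. Runs start in the configuration $(q_0,0,0)$.

In the *$n$-truncation* of $M$, the counters range over $\{0,\dots,n\}$. An operation $\alpha$ can change $i$ to $i'$, written $i\to_\alpha i'$, under the following conditions:
$$\mathsf{keep}:\ i'=i,\qquad \mathsf{inc}:\ i'=\min(i+1,n),\qquad \mathsf{dec}:\ i=\min(i'+1,n),\qquad \mathsf{zero}:\ i=i'=0.$$
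The ordinary semantics is the same with the minima omitted. We say that $M$ *passes test $n$* if its $n$-truncation reaches a configuration whose second counter is $n$.

**Proposition 2.** *It is $\Pi^0_1$-hard to decide whether a machine passes every test.*

*Proof.* Given a deterministic register machine, add a register that counts steps. Apply the two-counter simulation of Minsky (1967), storing the product of prime powers that codes the registers in the second counter. Call the result $M$.

If the register machine does not halt, the second counter of $M$ is unbounded. The map $i\mapsto\min(i,n)$ takes runs to runs of the $n$-truncation, so $M$ passes every test. If it halts, choose $n$ larger than all counter values that $M$ reaches. The $n$-truncation then reaches the same configurations as $M$, and test $n$ fails. ∎

## 3 Tools for the positive results

Fix a constant-free FGDL query $Q$ and CQ views $\mathbf V$. Let $k$ bound the number of variables and the number of atoms in each rule of $Q$.

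**Guarded second-order logic and $k$-trees.** A tuple is *guarded* if its components occur together in a fact. Guarded second-order logic (GSO) extends first-order logic by quantification over relations consisting of guarded tuples. It includes monadic second-order logic. It also expresses every FGDL query, by saying that every guarded interpretation of the intensional predicates that is closed under the rules makes the goal true.

A *$k$-code* is a finite rooted tree with at most $k$ children per node. Each node has at most $k$ local names and carries:

- a set of facts over these names;
- a list of distinct names, called its *interface*;
- for each child, a list of distinct names as long as that child's interface.

The interface of the root is empty. The names in any nonempty interface must occur together in one of the facts of its node. A code denotes the instance obtained from disjoint copies of its sets of facts by identifying each child's interface with the corresponding list at its parent. We call these instances *$k$-trees*.

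We use Courcelle's theorem in the following form: from a GSO sentence $\varphi$ one can compute a finite tree automaton accepting exactly the $k$-codes that denote models of $\varphi$ (Courcelle 1990; for the GSO formulation, see Benedikt et al. 2024, Appendix B.1). The next lemma is the forward-backward method for these codes.

**Lemma 1.** *Given a GSO sentence $\varphi$, one can decide whether all $k$-trees satisfy $\varphi$. One can also compute a GSO sentence $\Diamond\varphi$ that holds in $I$ exactly when some $k$-tree satisfying $\varphi$ maps homomorphically to $I$.*

*Proof.* The first claim is an emptiness test on the automaton for $\neg\varphi$.

For the second, take a bottom-up automaton for $\varphi$ whose states record the length of the interface. For each transition from child states $p_1,\dots,p_r$ to a state $p$, write a rule
$$P_p(\bar x)\leftarrow \psi,\ P_{p_1}(\bar x_1),\dots,P_{p_r}(\bar x_r).$$
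Here $\psi$, $\bar x$ and $\bar x_1,\dots,\bar x_r$ are the facts, the interface and the child lists in the label read by the transition. Add $\mathrm{Goal}\leftarrow P_p$ for each accepting state $p$.

A derivation of $\mathrm{Goal}$ in $I$ is precisely an accepting run on a code, together with a homomorphism from the denoted instance to $I$. The condition on interfaces makes the program frontier-guarded, so it is expressible in GSO. ∎

**Unravelling with small degrees.** The *degree* of an element is the number of facts containing it. Nulls have bounded degree, and we can retain a bound when we unravel a round trip.

**Lemma 2.** *One can compute $b\ge1$ from $Q$ and $\mathbf V$ with the following property. If $J\models Q$, then there are a $k$-tree $T\models Q$ and a homomorphism $f:T\to J$. If $J=F(I)$, they can be chosen so that every element mapped to a null has degree at most $b$.*

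*Proof.* Take a derivation tree for the goal in $J$ in which no intensional fact repeats along a branch. Each node is a ground instance of a rule. Use its values as local names, its extensional facts as the facts of the node, and the distinct values in its head as the interface. This gives a $k$-code. The denoted instance $T$ satisfies $Q$ by the copied derivation, and $f$ sends each element to the value it copies.

Suppose $J=F(I)$ and $f(e)$ is a null. The degree of $f(e)$ is at most the number of atoms in a view. Hence the number of intensional facts on guarded tuples containing $f(e)$ is at most some computable $c$.

The nodes containing $e$ form a subtree. All of them except the topmost have one of these intensional facts as their head. The subtree therefore has height at most $c$, and so at most $(k+1)^c$ nodes. Take $b=k(k+1)^c$. ∎

**The sparse part of a round trip.** For a set $H$ of elements of $I$, let $F(I;H)$ consist of the facts of $F(I)$ all of whose nulls lie over $H$. A *block* of an instance with nulls is a maximal set of facts connected through shared nulls. A fact without nulls is a block by itself.

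**Lemma 3.** *One can compute $m$ from $b$ and $\mathbf V$ with the following property. Suppose that all elements of $H$ have degree at most $b$ in $I$. Then $F(I;H)$ has a subinstance $F^-(I;H)$ with at most $m$ nulls over each element, and there is a homomorphism $\rho:F(I;H)\to F^-(I;H)$ that fixes old elements and sends each null to a null over the same element.*

*Proof.* A block containing a null comes from one match $\mu$ of one view $V$. Let $\gamma$ be the set of atoms whose copies form the block. Up to renaming nulls, the block is determined by $V$, $\gamma$ and the restriction of $\mu$ to the variables of $\gamma$. Keep one block for each such triple, and let $\rho$ map the other blocks onto their representatives. Keep all facts without nulls.

To count the remaining nulls over $a$, fix $V$, $\gamma$ and a quantified variable $z$ of $\gamma$ with $\mu(z)=a$. Order the atoms of $\gamma$ so that each contains $z$ or a quantified variable of an earlier atom. All quantified variables of $\gamma$ take values in $H$, so each atom in turn has at most $b$ possible images. There are thus at most $b^{|\gamma|}$ restrictions of $\mu$. Summing over $V$, $\gamma$ and $z$ gives $m$. ∎

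**Chains and sparse lifts.** If $Q$ is determined, we can alternate round trips and unravellings without losing $Q$. We now describe how to combine several such rounds.

A *chain of length $N$* consists of finite instances $I_0,\dots,I_N$ and homomorphisms $f_i:I_i\to F(I_{i-1})$ for $1\le i\le N$. Let $H_i$ be the set of elements that $f_i$ sends to nulls, and put $H_0=\emptyset$. The maps $\pi\circ f_i$ give homomorphisms $I_N\to\dots\to I_0$. For an element $e$ of $I_N$, we write $e_i$ for its image in $I_i$.

**Definition 1 (Sparse lift).** A *sparse lift* of a chain declares each element $e$ of $I_N$ either *kept* or *replaced*. A replaced element is assigned a *level* $i$ such that $e_i\in H_i$, and a null $\nu(e)$ of $F(I_i)$ over $e_i$. For every fact of $I_N$ there must be an $i\in\{0,\dots,N\}$ such that:

1. all its replaced arguments have level $i$;
2. substituting $\nu(e)$ for each replaced argument $e$, and $e_i$ for each kept argument $e$, gives a fact of $F(I_i)$.

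The fact in item 2 then belongs to $F(I_i;H_i)$. Different facts of $I_N$ may use different levels.

**Theorem 3.** *There is an algorithm that, given $Q$, $\mathbf V$ and a number $N$ such that every chain of length $N$ for $\mathbf V$ has a sparse lift, decides whether $Q$ is monotonically determined over $\mathbf V$.*

*Proof.* We construct a GSO sentence $\theta_0$ with two properties.

- **(S)** If a finite instance $I$ satisfies $\theta_0$, then $F(I)\models Q$.
- **(C)** If $Q$ is monotonically determined, then every finite $I\models Q$ satisfies $\theta_0$.

The algorithm uses Lemma 1 to test whether all $k$-trees satisfy $Q\rightarrow\theta_0$. If $Q$ is determined, the test succeeds by (C). Conversely, suppose it succeeds, and let $I\models Q$. By Lemma 2, some $k$-tree $T\models Q$ maps to $I$. Then $F(T)\models Q$ by (S), and $F(I)\models Q$ by (F2). So $Q$ is determined by Proposition 1.

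*Annotations.* Take $b$ and $m$ from Lemmas 2 and 3. For each level $i\le N$, each base relation $R$ of arity $r$, and each $\bar s\in\{0,\dots,m\}^r$, introduce an $r$-ary relation $R^{i,\bar s}$. The facts over these relations in an instance $J$ form its *level-$i$ annotation*.

This annotation describes an instance $U_i(J)$ over the base schema. For each fact $R^{i,\bar s}(a_1,\dots,a_r)$ of $J$, the instance $U_i(J)$ has an $R$-fact whose $l$-th argument is $a_l$ if $s_l=0$, and the null $(a_l,i,s_l)$ otherwise. A homomorphism $J'\to J$ that preserves the level-$i$ annotation induces a homomorphism $U_i(J')\to U_i(J)$.

Call the annotation *sound* if there is a homomorphism $U_i(J)\to F(J)$ that fixes elements of $J$ and sends nulls to nulls. Here $F$ ignores annotation facts.

*Definability.* The instance $U_0(J)\cup\dots\cup U_N(J)$ uses boundedly many copies of each element of $J$, and each of its facts lies over a fact of $J$. A guarded relation on it can therefore be represented by boundedly many guarded relations on $J$. So GSO statements about this instance, including $Q$, translate effectively into GSO statements about $J$.

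Soundness is also expressible in GSO. The required homomorphism can be chosen block by block, and it sends each block into the copy made for a single match. Thus soundness says that for every block there are a view, a match $\mu$ in $J$, and a colouring of the block's nulls by quantified variables of the view, satisfying the following condition. Each fact of the block arises from an atom of the view by replacing each free variable $x$ by $\mu(x)$, and each occurrence of a quantified variable $z$ by a null of colour $z$. Blocks are GSO-definable, a match takes boundedly many first-order variables, and a colouring takes boundedly many sets.

*The sentence.* For $i=N,\dots,0$, define $\theta_i$ over the base relations and the annotation relations of levels below $i$.

- $\theta_N$ says: there is a sound level-$N$ annotation with which $Q$ holds in $U_0\cup\dots\cup U_N$.
- For $i<N$, $\theta_i$ says: there is a sound level-$i$ annotation with which $\Diamond\theta_{i+1}$ holds.

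The quantified annotations range over guarded relations. By Lemma 1, these are GSO sentences and can be computed.

*Proof of (S).* Let $I\models\theta_0$. Unfolding the definition gives annotated instances $J_0,\dots,J_N$, where $J_0$ expands $I$. It also gives homomorphisms $J_i\to J_{i-1}$ that preserve base facts and annotations of levels below $i$. The level-$i$ annotation of $J_i$ is sound, and $Q$ holds in $\bigcup_i U_i(J_N)$. For each $i$ we obtain a homomorphism
$$U_i(J_N)\to U_i(J_i)\to F(J_i)\to F(I).$$
Different instances $U_i(J_N)$ share only elements of $J_N$. On those elements, each of these homomorphisms agrees with the composite map $J_N\to J_0$. Their union is therefore a homomorphism, and $F(I)\models Q$.

*Proof of (C).* Let $Q$ be determined, and let $I_0=I\models Q$ be finite. Alternating Proposition 1 and Lemma 2 gives a chain of length $N$ in which $I_1,\dots,I_N$ are $k$-trees satisfying $Q$, and all elements of each $H_i$ have degree at most $b$.

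For each $i$, apply Lemma 3 to get $\rho_i:F(I_i;H_i)\to F^-(I_i;H_i)$. Number the nulls of $F^-(I_i;H_i)$ over each element, using distinct numbers from $\{1,\dots,m\}$. This turns $F^-(I_i;H_i)$ into a sound level-$i$ annotation of $I_i$.

Pull this annotation back to each $I_j$ with $j>i$. That is, add $R^{i,\bar s}(\bar a)$ whenever $R(\bar a)\in I_j$ and $R^{i,\bar s}$ holds of the image of $\bar a$ in $I_i$. Each map $I_j\to I_{j-1}$ now preserves the annotations of levels below $j$. The instances $I_1,\dots,I_N$ remain $k$-trees, because every new fact has the same arguments as a base fact.

Take a sparse lift of the chain. Map each kept element $e$ to itself. Map each replaced element $e$ of level $i$ to $(e,i,s)$, where $s$ is the number of $\rho_i(\nu(e))$.

Consider a fact of $I_N$. Definition 1 supplies a level $i$ and a corresponding fact of $F(I_i;H_i)$. The image of the latter under $\rho_i$ is recorded in the annotation of $I_i$, and hence in that of $I_N$. So our map sends the original fact into $U_i(I_N)$.

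It follows that $I_N\to\bigcup_iU_i(I_N)$, so this union satisfies $Q$. Hence $I_N$, with its annotations of levels below $N$, satisfies $\theta_N$. By downward induction, $I_0\models\theta_0$. ∎

## 4 Applying the tools for decidability

By Theorem 3, it remains to construct sparse lifts. Fix a chain of length $N$. Say that an element $e$ of $I_N$ is *hidden in round $j$* if $e_j\in H_j$. For $0\le i<j\le N$, let $f_{ij}$ be the composite
$$I_N\to I_j\xrightarrow{\,f_j\,}F(I_{j-1})\to F(I_i).$$
By (F2), $f_{ij}(e)$ is a null over $e_i$ if $e$ is hidden in round $j$, and is the old element $e_i$ otherwise. So an element hidden in both rounds $i$ and $j$ may be replaced, at level $i$, by $f_{ij}(e)$.

Suppose in particular that rounds $i<j$ hide the same elements of a connected component of $I_N$. Replace those elements in this way and keep the others. Since $f_{ij}$ is a homomorphism, Definition 1 holds for all facts of the component.

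**Views that treat each position consistently.**

*Proof of Theorem 2(a).* Take $N=2$. In any round trip, projected positions contain only nulls and all other positions contain only old elements. An element $e$ of $I_2$ occurs in some position, and both $f_1(e_1)$ and $f_2(e)$ occur in that position. Hence the two rounds hide the same elements. ∎

**Path views of one length.**

*Proof of Theorem 2(b).* Let $\ell$ be the length, and take $N=\ell+1$. Define $p_j(e)\in\mathbb Z/\ell\mathbb Z$ to be $0$ if $f_j(e_j)$ is old, and $r$ if it is the $r$-th null on its path. Along each edge of $I_N$, every $p_j$ increases by one.

Choose an element in each connected component. Two of the functions $p_1,\dots,p_{\ell+1}$ agree on that element, and hence on its whole component. The corresponding rounds hide the same elements of the component. ∎

**Binary views and majority.** In the last case no two rounds need agree, so we combine three.

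*Proof of Theorem 2(c).* Take $N=3$. Replace an element $e$ exactly when it is hidden in at least two rounds. Choose two such rounds $i<j$, give $e$ level $i$, and put $\nu(e)=f_{ij}(e)$.

All facts of $I_3$ are unary or binary. No round hides both arguments of a binary fact, because every binary fact of a round trip contains an old element.

Consider a fact with a replaced argument $e$, whose chosen rounds are $i<j$. Its other argument, if there is one, is hidden in neither of these rounds and is therefore kept. The image of the fact under $f_{ij}$ is the fact required by Definition 1.

Now consider a fact with no replaced argument. Each of its at most two arguments is hidden in at most one round. So some round $j$ hides none of them, and $f_{0j}$ gives the required fact at level $0$. ∎

**The problem with two queries.** The next proposition shows that Theorem 2 has no counterpart for entailment between different queries. Its proof is a variant of the grid coding of Benedikt et al. (2024, Theorem 16).

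**Proposition 3.** *For the four path views $XY$, $S$, $Z$, $E$, which satisfy both (a) and (c), the following is undecidable: given FGDL queries $Q_1,Q_2$, do $I\models Q_1$ and $\mathbf V(I)\subseteq\mathbf V(I')$ always imply $I'\models Q_2$?*

*Proof.* Let $Q_1$ ask for elements $h,s_0,\dots,s_n$, for some $n$, with facts $Z(s_0,s_0)$, $E(s_n,s_n)$ and, for all $i$,
$$X(s_i,h),\qquad Y(h,s_i),\qquad S(s_i,s_{\min(i+1,n)}).$$
This is an FGDL query, since the recursion carries the guarded pair $(s_i,h)$. Let $W_n$ be the instance with exactly these facts. By (F2) and (F3), the implication holds if and only if every $F(W_n)$ satisfies $Q_2$.

The instance $F(W_n)$ has one null $c$ with $X(s_i,c)$ and $Y(c,s_j)$ for each pair $(i,j)$. Given a machine $M$, let $Q_2$ have the following rules, with a copy of the second for each transition $(q,\alpha,\beta,q')$ and a copy of the third for each state $q$:
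$$\begin{aligned}
C_{q_0}(c)&\leftarrow X(x,c),Y(c,y),Z(x,y)\\
C_{q'}(c')&\leftarrow C_q(c),X(x,c),Y(c,y),X(x',c'),Y(c',y'),\alpha(x,x'),\beta(y,y')\\
\mathrm{Goal}&\leftarrow C_q(c),Y(c,y),E(y,y).
\end{aligned}$$
Here $\mathsf{keep}(x,x')$ identifies the two variables, while $\mathsf{inc}$, $\mathsf{dec}$ and $\mathsf{zero}$ stand for $S(x,x')$, $S(x',x)$ and $Z(x,x')$. Then $F(W_n)\models Q_2$ exactly when $M$ passes test $n$. Apply Proposition 2. ∎

The view image of $W_n$ contains a clique on $n+1$ elements. So Theorem 2 covers cases in which view images have unbounded treewidth.

## 5 Undecidability without rules

We now prove Theorem 1. There are three offsets at which a long path can be cut into pieces of length three. Under views of length three, a suitable fan therefore splits into three *layers*, numbered 0, 1 and 2. In layer 1 the fan has become a grid, and in layer 2 it survives intact.

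Our query asks for a sequence of machine runs followed by a fan. After a round trip, the old runs survive and lead into layer 0, but the query has to end in layer 2. The only way across is one more run, on the grid in layer 1. That run will in turn survive the next round trip.

### The reduction

**Views.** The schema consists of the binary relations in $\Gamma=\{A,D,E,S,X,Y,Z\}$ and one further binary relation $K$. The set $\mathbf V_0$ consists of the path views for all words of length three over $\Gamma$, together with the path views $A$ and $K$.

**Query.** Put $\lambda=DDADAD$, and define
$$\begin{array}{lll}
u_0=EE\,XXXY,& u_1=EE\,SSS\,XXXY,& u_z=ZZ\,XXXY,\\
v_0=YY\,EEEE,& v_1=YY\,SSS\,EEEE,& v_z=YY\,ZZZZ.
\end{array}$$
All seven words have length divisible by three. For each counter operation we define two CQs, in which $t$ is existentially quantified.

| $\alpha$ | $\mathrm{First}_\alpha(c,c')$ | $\mathrm{Second}_\alpha(c,c')$ |
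|---|---|---|
| $\mathsf{keep}$ | $u_0(t,c)\wedge u_0(t,c')$ | $v_0(c,t)\wedge v_0(c',t)$ |
| $\mathsf{inc}$ | $u_0(t,c)\wedge u_1(t,c')$ | $v_1(c,t)\wedge v_0(c',t)$ |
| $\mathsf{dec}$ | $u_1(t,c)\wedge u_0(t,c')$ | $v_0(c,t)\wedge v_1(c',t)$ |
| $\mathsf{zero}$ | $u_z(t,c)\wedge u_z(t,c')$ | $v_z(c,t)\wedge v_z(c',t)$ |

Also put
$$\mathrm{Spoke}(h,s):=K(h,s)\wedge XXX(s,h)\wedge YYY(h,s)\wedge EEE(s,s).$$

For a machine $M$, the query $Q_M$ has the rules below. Here $p$ ranges over the states of $M$ and an extra symbol $*$, and there is a copy of (R3) for each transition $(q,\alpha,\beta,q')$. Abbreviations are expanded using fresh variables.

$$\begin{array}{lrl}
\text{(R1)}&C_*(o)\leftarrow& K(o,o)\\
\text{(R2)}&C_{q_0}(c)\leftarrow& C_p(o),\ (YY\lambda\,YYY\,XXXY)(o,c),\ \mathrm{First}_{\mathsf{zero}}(c,c),\ \mathrm{Second}_{\mathsf{zero}}(c,c)\\
\text{(R3)}&C_{q'}(c')\leftarrow& C_q(c),\ \mathrm{First}_\alpha(c,c'),\ \mathrm{Second}_\beta(c,c')\\
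\text{(R4)}&\mathrm{Fan}(h,s)\leftarrow& C_p(o),\ (YY\lambda)(o,h),\ \mathrm{Spoke}(h,s),\ ZZZ(s,s)\\
\text{(R5)}&\mathrm{Fan}(h,s')\leftarrow& \mathrm{Fan}(h,s),\ SSS(s,s'),\ \mathrm{Spoke}(h,s')\\
\text{(R6)}&\mathrm{Goal}\leftarrow& \mathrm{Fan}(h,s),\ SSS(s,s),\ \lambda(s,h)
\end{array}$$

The program is linear. It is frontier-guarded, with the binary heads guarded by the $K$-atoms.

### The round trip of a fan

Let $T_n$ consist of the extensional atoms obtained by unfolding (R6), then (R5) $n$ times, and then (R4). It has distinguished elements $o,h,s_0,\dots,s_n$, the facts $K(h,s_i)$, and the following internally disjoint paths.

| Label | From | To |
|---|---|---|
| $YY\lambda$ | $o$ | $h$ |
| $\lambda$ | $s_n$ | $h$ |
| $XXX$ | $s_i$ | $h$ |
| $YYY$ | $h$ | $s_i$ |
| $SSS$ | $s_i$ | $s_{\min(i+1,n)}$ |
| $EEE$ | $s_i$ | $s_i$ |
| $ZZZ$ | $s_0$ | $s_0$ |

Thus $I\models Q_M$ if and only if, for some $n$ and $p$, there is a homomorphism $g:T_n\to I$ such that $C_p(g(o))$ is derivable in $I$.

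**Grades and layers.** Give the elements of $T_n$ *grades* modulo 3 as follows. The element $o$ has grade 0, the elements $h$ and $s_i$ have grade 2, and every $\Gamma$-edge increases the grade by one. This is consistent with the table. On both $\lambda$-paths, the first $A$-edge leads from grade 1 to grade 2, and the second from grade 0 to grade 1.

The instance $F(T_n)$ contains the $A$- and $K$-facts of $T_n$, which we call *direct edges*. Its other facts form one copy of each $\Gamma$-walk of length three. Each copy has two old ends of equal grade and two nulls between them.

The grade of a null is the grade of its projection. The *layer* of an old element is its grade, and the layer of a null is the grade of the ends of its copy. Consequently:

- an element is old exactly when its layer equals its grade;
- edges within copies preserve the layer, so a $\Gamma$-walk can change layer only along a direct $A$-edge.

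**Cells.** Let $x_i$ be the last inner element of the $XXX$-path from $s_i$, and let $y_j$ be the last inner element of the $YYY$-path to $s_j$. Both have grade 1. The $XYY$-walk from $x_i$ through $h$ to $y_j$ has a copy in $F(T_n)$. We call its second null the *cell* $c_{ij}$:
$$x_i\xrightarrow{X}\bullet\xrightarrow{Y}c_{ij}\xrightarrow{Y}y_j .$$
Cells have layer 1 and grade 0.

**Lemma 4.** *The following hold in $F(T_n)$.*

1. *Every element of layer 1 at which an $XXXY$-walk ends is a cell.*
2. *$\mathrm{First}_\alpha(c_{ij},c_{i'j'})$ holds if and only if $i\to_\alpha i'$ in the $n$-truncation.*
3. *$\mathrm{Second}_\beta(c_{ij},c_{i'j'})$ holds if and only if $j\to_\beta j'$ in the $n$-truncation.*

*Proof.* For item 1, note that $h$ is the only element of $T_n$ with both an incoming $X$-edge and an outgoing $Y$-edge. The last three elements of the walk therefore project to some $x_i$, to $h$, and to the first inner element of the path to some $s_j$. The walk stays in layer 1. So these three elements are $x_i$ itself and the two nulls of a copy ending in $y_j$.

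For items 2 and 3, observe that the walks in question can enter $c_{ij}$ only through $x_i$, and can leave it only through $y_j$. Projecting to $T_n$ gives the following, for $\delta\in\{0,1\}$.

- If $u_\delta(t,c_{ij})$ holds, then $\pi(t)$ is an inner element of the $E$-cycle at some $s_r$, and $i=\min(r+\delta,n)$.
- If $v_\delta(c_{ij},t)$ holds, then $\pi(t)$ is an inner element of the $E$-cycle at $s_r$, where $r=\min(j+\delta,n)$.
- If $u_z(t,c_{ij})$ holds, then $i=0$. If $v_z(c_{ij},t)$ holds, then $j=0$.

Since $t$ determines $r$, both "only if" directions follow.

Conversely, let $t_r$ be the second null in the copy of the $EEE$-walk that starts and ends at the grade-1 element of the $E$-cycle at $s_r$. Define $t_z$ in the same way from the $Z$-cycle. Cutting walks at their grade-1 elements gives the factorizations
$$\begin{array}{lll}
u_0=E\cdot EXX\cdot XY,& u_1=E\cdot ESS\cdot SXX\cdot XY,& u_z=Z\cdot ZXX\cdot XY,\\
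v_0=Y\cdot YEE\cdot EE,& v_1=Y\cdot YSS\cdot SEE\cdot EE,& v_z=Y\cdot YZZ\cdot ZZ.
\end{array}$$
The middle factors are whole copies. The outer factors lie in the copies containing the cell and $t_r$ or $t_z$. Hence $u_\delta(t_r,c_{ij})$ holds when $i=\min(r+\delta,n)$, and $v_\delta(c_{ij},t_r)$ holds when $r=\min(j+\delta,n)$. Likewise $u_z(t_z,c_{0j})$ and $v_z(c_{i0},t_z)$ hold. These provide all the required witnesses. ∎

### Correctness

**Lemma 5.** *If $M$ passes every test, then $Q_M$ is monotonically determined over $\mathbf V_0$.*

*Proof.* Let $I\models Q_M$, as witnessed by $g:T_n\to I$ and a derivable fact $C_p(g(o))$. We show that $F(I)\models Q_M$.

Every $\Gamma$-word in (R2) and (R3) has length divisible by three. So the extensional part of each of (R1)–(R3) is a conjunction of view definitions, and the variables of the intensional atoms are among their endpoints. By (F3) and induction on derivations, $C_p(g(o))$ is derivable in $F(I)$.

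The homomorphism $F(g)$ sends $o$ to $g(o)$. It therefore suffices to derive $\mathrm{Goal}$ in $F(T_n)$ from the assumption $C_p(o)$.

First, the factorization
$$YY\lambda\,YYY\,XXXY=YYD\cdot DAD\cdot A\cdot DYY\cdot YXX\cdot XY$$
gives a walk from $o$ through $y_0$ and $x_0$ to $c_{00}$. The isolated $A$ is a direct edge from layer 0 to layer 1. By Lemma 4, rule (R2) derives $C_{q_0}(c_{00})$.

Next, by Lemma 4, rule (R3) derives $C_q(c_{ij})$ for every configuration $(q,i,j)$ reachable in the $n$-truncation. Since $M$ passes test $n$, we obtain $C_q(c_{in})$ for some $q$ and $i$.

Finally, the factorization
$$YY\lambda=Y\cdot YDD\cdot A\cdot DAD$$
gives a walk from $c_{in}$ to the old element $h$. Here the isolated $A$ is a direct edge from layer 1 to layer 2. All other extensional conjuncts needed for (R4)–(R6) are $K$-atoms or paths of length divisible by three between the elements $h,s_0,\dots,s_n$. They hold in $T_n$, and so in $F(T_n)$. Thus $\mathrm{Goal}$ is derived, and Proposition 1 applies. ∎

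**Lemma 6.** *If $M$ fails some test, then $Q_M$ is not monotonically determined over $\mathbf V_0$.*

*Proof.* Suppose $M$ fails test $n$. The finite instance $I=T_n\cup\{K(o,o)\}$ satisfies $Q_M$, and $F(I)=F(T_n)\cup\{K(o,o)\}$. We show that $F(I)\not\models Q_M$.

Call a fact $C_p(e)$ *admissible* if one of the following holds:

- $e$ has layer 0 and grade 0;
- $e=c_{ij}$, and $(p,i,j)$ is reachable in the $n$-truncation.

*Claim. If $C_p(e)$ is admissible, then every $YY\lambda$-walk from $e$ ends at an element of grade 2 and layer 0 or 1.*

Suppose first that $e=c_{ij}$. After $YY$, the projection of the walk is at $s_j$. A $D$-edge leaves $s_j$ only if $j=n$, and this is excluded because test $n$ fails. So no such walk exists.

Otherwise the walk starts at layer 0 and grade 0. Its first $A$-edge leaves an element of layer 0 and grade 1. That element is a null, so the edge is not direct and the layer remains 0. Its second $A$-edge can raise the layer to 1. The walk has length eight, so it ends at grade 2. This proves the claim.

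We now show by induction that every fact $C_p(e)$ derived in $F(I)$ is admissible.

- Rule (R1) derives only $C_*(o)$.
- For (R2), the claim shows that $c$ has grade 0 and layer 0 or 1. In the latter case, Lemma 4 shows that $c$ is a cell, and the two zero tests force $c=c_{00}$.
- For (R3), the words involved contain no $A$ and have lengths divisible by three. So $c$ and $c'$ have the same layer and grade, which settles the case of layer 0. If $c$ is a cell, then by Lemma 4 so is $c'$, and the step is a transition of the $n$-truncation.

By the claim, any application of (R4) would map its variable $h$ to an element whose layer differs from its grade, that is, to a null. But no null occurs in a $K$-fact. Hence no $\mathrm{Fan}$-fact is derived, and $F(I)\not\models Q_M$. ∎

*Proof of Theorem 1.* Membership in $\Pi^0_1$ follows from Proposition 1. Lemmas 5 and 6, together with Proposition 2, give hardness in item 1.

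For item 2, replace the variable $h$ in (R4)–(R6) by a constant, and drop it from the arguments of $\mathrm{Fan}$. The result is a linear MDL query. Take the element $h$ of $T_n$ to be that constant. The proofs of both lemmas apply unchanged, since $g$ and $F(g)$ now fix $h$.

For the last assertion, let $V^\times$ be the conjunction of all the definitions in $\mathbf V_0$, on disjoint variables. This is an acyclic CQ that returns the Cartesian product of the views. Obtain $Q'_M$ by adding to (R1) a copy of each view body on fresh variables. Then $Q'_M$ is a linear FGDL query saying that $Q_M$ holds and that all views of $\mathbf V_0$ are nonempty.

If $I\models Q'_M$, then $V^\times(I)\subseteq V^\times(I')$ implies $\mathbf V_0(I)\subseteq\mathbf V_0(I')$. So if $Q_M$ is determined over $\mathbf V_0$, then $Q'_M$ is determined over $V^\times$.

Conversely, take a counterexample $(I,I')$ for $Q_M$ and $\mathbf V_0$. Add to both instances the same disjoint paths on fresh elements, one for each view. The views of $\mathbf V_0$ are connected, so the inclusion of view images persists, and it implies the inclusion for $V^\times$. The first instance now satisfies $Q'_M$. The second still fails $Q_M$, because every unfolding of $Q_M$ is connected and contains a $K$-loop, and the added paths contain no such loop. ∎

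## 6 Conclusions

Monotonic determinacy over CQ views is undecidable for FGDL queries, even with no background rules. This also settles the case of mixed FGDL and CQ views, the other open entry in the decidability table of Benedikt et al. (2020). The table below summarizes our results for constant-free FGDL queries without rules.

| Views | Monotonic determinacy |
|---|---|
| Path views of length at most two | Decidable, Theorem 2(c) |
| Path views of a single length | Decidable, Theorem 2(b) |
| Path views of lengths one and three | **Undecidable**, Theorem 1 |
| No position both exported and projected | Decidable, Theorem 2(a) |
| One view without self-joins | Decidable, Theorem 2(a) |
| One acyclic view with self-joins | **Undecidable**, Theorem 1 |

We have not determined the complexity of the decidable cases, or whether they remain decidable for queries with constants. We also do not know whether the existence of sparse lifts characterizes the sets of CQ views for which the problem is decidable.
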